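# Optimal Convergence Rates of Causal Rounding in the Presence of Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding turns a relaxed control into an integer control causally, that is, without looking beyond the current grid interval. We determine how accurate any causal method can be under pointwise mixed state-control constraints. We consider ODEs of a fixed dimension at least four, with uniformly bounded and Lipschitz right-hand sides and uniformly Lipschitz constraints. The error is the worst case, over all such systems and all feasible relaxed controls, of the state deviation and the constraint violation.

For $M$ modes and $N$ intervals, the best error of deterministic methods that stay inside the support of the relaxed control is of order $\min\{M^2/N,N^{-1/2}\}$. Without this restriction it is of order $\min\{M/N,N^{-2/3}\}$ on the equidistant grid, and of order $\log(\min\{M,N\})/N$ on the best grid. For randomized methods on the equidistant grid and relaxed controls that are fixed in advance, the best expected error is of order $\min\{M,\sqrt{\log N}\}/N$. In each case we give an algorithm and a matching lower bound.

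## 1. Introduction

A common way to treat a mixed-integer optimal control problem is to solve a convexified relaxation and to round its solution on a time grid [10, 15]. With the horizon scaled to one, we consider

$$
\text{(MIOCP)}\qquad \inf_{x,v}\ j(x)\quad\text{s.t.}\quad \dot x=f(x,v),\quad x(0)=x_0,\quad v\in V,\quad 0\le c(x,v)\quad\text{a.e. in }[0,1].
$$

Here $x(t)\in\mathbb R^{n_x}$, and $V=\{v_1,\dots,v_M\}$ is the set of modes. We fix $L\ge1$ and assume the following throughout.

**Assumption 1.1.** For every $i$, the function $f(\cdot,v_i)$ is bounded by $L$ and $L$-Lipschitz on $\mathbb R^{n_x}$, and every component of $c(\cdot,v_i)$ is $L$-Lipschitz.

A *relaxed control* is a measurable function $\alpha:[0,1]\to[0,1]^M$ with $\sum_i\alpha_i=1$. It is *binary* if its values lie in $\{0,1\}^M$. Its state $x(\alpha)$ solves $\dot x=\sum_i\alpha_if(x,v_i)$, $x(0)=x_0$. As in [10, 14], we impose the vanishing constraints

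$$
\text{(RC)}\quad 0\le\alpha_i\,c(x(\alpha),v_i),\qquad\qquad
(\mathrm{BC}_\delta)\quad -\delta\le\omega_i\,c(x(\omega),v_i)
$$

on relaxed controls $\alpha$ and binary controls $\omega$, almost everywhere and for all $i$.

On a grid with maximal interval length $\bar\Delta$, sum-up rounding computes a binary control with

$$
\text{(P)}\qquad \sup_t\Big\|\int_0^t\alpha-\omega\Big\|_\infty\le C_M\bar\Delta .
$$

Its standard form may leave a constraint violation that does not vanish as $\bar\Delta\to0$. The variant SUR-SOS-VC of [10] therefore selects only modes that $\alpha$ uses on the current interval. Manns, Kirches and Lenders [14, Theorems 3.4 and 3.5] proved that this variant satisfies (P) with $C_M=\lfloor M/2\rfloor$ on every grid, and that its violation tends to zero. The resulting bound on the state deviation is $O(M^2\bar\Delta)$. The factor $M^2$ matters, because $M$ grows exponentially with the number of switches in a model.

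Sum-up rounding is causal. It can thus run while the relaxed control is still being produced, as in model predictive control [13]. We ask how small the state deviation and the violation can be made by any method with this property.

Earlier optimality results concern the constant in (P). On equidistant grids, rounding inside the support is the carpool problem [9], whose optimal causal constant is $(M-1)/2$ [7]. For $N$ requests with two participants each, the optimal constant is of order $\min\{M,N^{1/3}\}$ [1, 2]. This resembles our rate (3.3), but it concerns the norm in (P), and the state deviation of such rules obeys the slower rate (3.2). In state space, rounding inside the support is a vector balancing game [3, 8, 16]. If all of $\alpha$ is known in advance, the corresponding partial sums can be bounded independently of $M$ [4, 17]. None of these models lets a method use a mode slightly late, which $(\mathrm{BC}_\delta)$ does.

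### 1.1. Contributions

For fixed $n_x\ge4$ and $L$, we determine the best worst-case error of causal rounding up to constant factors.

| Causal rules | Grid with at most $N$ intervals | Order of the error |
|---|---|---|
| deterministic, inside the support | equidistant or best | $\min\{M^2/N,\ N^{-1/2}\}$ |
| deterministic | equidistant | $\min\{M/N,\ N^{-2/3}\}$ |
| deterministic | best | $\log(\min\{M,N\})/N$ |
| randomized, $\alpha$ fixed in advance | equidistant | $\min\{M,\sqrt{\log N}\}/N$ |

The first two rows show that the support restriction of SUR-SOS-VC costs a factor $M$ on fine grids. A simple change of the selection rule removes this factor.

The second row also shows that no deterministic causal method converges with first order uniformly in $M$ on equidistant grids. The exact uniform order is $2/3$, already for constant velocities and box constraints. We determine the dependence of this rate on $n_x$ as well.

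The third row shows that a periodic, geometrically graded grid reduces the dependence on $M$ to a logarithm, and that no grid does better. Unlike the adaptive grids of [6], this grid does not depend on $\alpha$.

### 1.2. Structure of the Article

Section 2 introduces the error measure. Section 3 states the algorithms and the results. Section 4 presents the control systems behind the lower bounds. Section 5 proves the upper bounds, and Section 6 constructs worst-case controls. Section 7 contains concluding remarks.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $e_i$ for the unit vectors. A grid $\mathcal T$ consists of points $0=t_0<\dots<t_N=1$, with intervals $I_n=[t_{n-1},t_n)$ of length $h_n$ and $\bar\Delta=\max_nh_n$. The equidistant grid is $\mathcal T_N$.

The mean of $\alpha$ on $I_n$ has the entries $\alpha_{n,i}$, and $F_n=\{i:\alpha_{n,i}>0\}$. We set $d=n_x+1$ and

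$$f_i(t)=f(x(\alpha)(t),v_i).$$

These functions are bounded by $L$ and $L^2$-Lipschitz. In Sections 2 to 5, the constants $C$ and those in $O(\cdot)$ depend only on $L$.

## 2. Motivation of the Error Measure

The estimate (P) serves to control the state and the constraints. We measure these two quantities directly.

**Definition 2.1.** The error $\operatorname{err}(\alpha,\omega)$ is the smallest $\eta\ge0$ such that $\omega$ satisfies $(\mathrm{BC}_\eta)$ and $\sup_t|x(\omega)(t)-x(\alpha)(t)|\le\eta$.

In particular, the error bounds $|j(x(\omega))-j(x(\alpha))|$ for every objective that is $1$-Lipschitz in the supremum norm.

**Definition 2.2.** Fix a system $(f,c,x_0,V)$ and a grid. A *causal rule* maps each relaxed control $\alpha$ satisfying (RC) to a binary control $\omega$ that is constant on each $I_n$, such that the value on $I_n$ depends only on $\alpha|_{[0,t_n]}$. The rule is *support-preserving* if the mode used on $I_n$ always belongs to $F_n$.

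A rule may use full knowledge of the system. For given $n_x$ and $M$, we define

$$
\mathcal E(\mathcal T)=\sup_{\text{systems}}\ \inf_{\text{causal rules}}\ \sup_{\alpha\text{ with (RC)}}\operatorname{err}(\alpha,\omega),
$$

where the systems have dimension $n_x$ and at most $M$ modes. We write $\mathcal E^{\rm supp}(\mathcal T)$ if only support-preserving rules are admitted. We write $\mathcal E^{\rm rand}(\mathcal T)$ if the rule may be random and the innermost term is $\sup_\alpha\mathbb E\operatorname{err}(\alpha,\omega)$.

A small error does not require preservation of the support. We say that $\omega$ has *lag* $\theta$ if $\omega_i(t)=1$ implies that $\alpha_i$ is not a.e. zero on $[t-\theta,t+\theta]\cap[0,1]$.

**Lemma 2.3.** *Let $\alpha$ satisfy (RC), let the binary control $\omega$ have lag $\theta$, and let*

$$E=\sup_t\Big|\int_0^t\sum_i(\alpha_i-\omega_i)f_i\Big|.$$

*Then $\operatorname{err}(\alpha,\omega)\le C(E+\theta)$ and $E\le C\sup_t\|\int_0^t\alpha-\omega\|_1$.*

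*Proof.* Gronwall's inequality gives $|x(\omega)-x(\alpha)|\le \exp(L)E$. Let $\omega_i(t)=1$. By (RC), there is $s$ with $|s-t|\le\theta$ and $c(x(\alpha)(s),v_i)\ge0$. Hence every component of $c(x(\omega)(t),v_i)$ is at least $-L(\exp(L)E+L\theta)$. The second claim follows from an integration by parts. □

In particular, every binary control with lag $1$ has error at most $C$. We call this the trivial bound.

## 3. Statement of the Results

The first algorithm keeps the accounts of sum-up rounding but adds a reserve $\rho$. Among the modes whose account is large enough, it selects the one that has been inactive for the longest time. It evaluates neither $f$ nor $c$.

---

**Algorithm 3.1** Oldest-First Rounding

**Input:** Grid, relaxed control $\alpha$, reserve $\rho>0$, thresholds $q_n\ge h_n$.

Set $i_0=\min F_1$ and $\psi_0=\rho e_{i_0}$. For $n=1,\dots,N$:

1. Set $\gamma_n=\psi_{n-1}+\int_{I_n}\alpha$. Call $i$ *eligible* if $\gamma_{n,i}\ge q_n$.
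2. Select an eligible $i$ that minimizes $\lambda_{n,i}=\max\{k\le n:i\in F_k\}$. Break ties by the smallest index.
3. Set $\omega=e_i$ on $I_n$ and $\psi_n=\gamma_n-h_ne_i$.

---

The other algorithms first reduce the number of modes in use. As in the classical chattering lemma [5], this rests on Carathéodory's theorem.

**Definition 3.1 (Reduced masses).** Let $B\in\mathbb N$ and $\tau=1/B$, and define the blocks $J_k=[(k-1)\tau,k\tau)$ for $k\in[B]$. By a fixed selection rule, choose $b_k\in[0,\infty)^M$ with at most $d$ nonzero entries, all at indices with $\int_{J_k}\alpha_i>0$, such that

$$
\sum_ib_{k,i}=\tau,\qquad \sum_ib_{k,i}f_i(k\tau)=\sum_i\Big(\int_{J_k}\alpha_i\Big)f_i(k\tau).
$$

The vector $b_k$ depends only on $\alpha|_{[0,k\tau]}$. The Lipschitz continuity of the $f_i$ gives

$$
\Big|\sum_{k'\le k}\sum_ib_{k',i}f_i(k'\tau)-\big(x(\alpha)(k\tau)-x_0\big)\Big|\le L^2\tau. \tag{3.1}
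$$

We regard each nonzero $b_{k,i}$ as a *job* with mode $i$, duration $b_{k,i}$ and release time $k\tau$. Ordered by release time and then by mode, the jobs are $(i_l,a_l,\tau_l)$ for $l\in[P]$, where $P\le dB$. We put $Y_l=(1,f_{i_l}(\tau_l)/L)\in\mathbb R^d$, so that $|Y_l|^2\le2$.

---

**Algorithm 3.2** Balanced Replay

**Input:** Grid (continued beyond $1$ with step $\bar\Delta$), relaxed control $\alpha$, number of blocks $B$.

Set $R=\bar\Delta\sqrt{2dB}$ and $r_0=0$. Let $s_0$ be the first grid point that is at least $\tau+R$. Use the mode $i_0=\min F_1$ on $[0,s_0)$. For $l=1,\dots,P$:

1. Round $s_{l-1}+a_l$ to a neighboring grid point $s_l$, downwards if $r_{l-1}\cdot Y_l\ge0$ and upwards otherwise.
2. Use the mode $i_l$ on $[s_{l-1},s_l)$.
3. Set $r_l=r_{l-1}+(s_l-s_{l-1}-a_l)Y_l$.

Return the restriction of this control to $[0,1]$.

---

**Definition 3.2 (Graded rounding).** Let $B,m\in\mathbb N$ and $q=\tau/((2d+1)(2^{m+1}-1))$. The *graded grid* divides each block, from left to right, into $2d+1$ intervals of length $2^mq$, then $2d+1$ intervals of length $2^{m-1}q$, and so on down to length $q$. It has $B(2d+1)(m+1)$ intervals.

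Define $\beta=e_{i_0}$ on $J_1$, where $i_0=\min F_1$, and $\beta=b_{k-1}/\tau$ on $J_k$ for $k\ge2$. *Graded rounding* applies Algorithm 3.1 to $\beta$ on this grid, with $q_n=h_n$ and $\rho=(2d+1)2^mq$.

**Theorem 3.3.** *For every $n_x\ge1$, the following rules are well defined and causal, and they satisfy the stated bounds for all $\alpha$ with (RC).*

1. *On any grid, Algorithm 3.1 with $\rho=M\bar\Delta$ and $q_n=\bar\Delta$ gives*
$$\sup_t\Big\|\int_0^t\alpha-\omega\Big\|_1\le2(M+1)\bar\Delta\quad\text{and}\quad\operatorname{err}(\alpha,\omega)\le CM\bar\Delta.$$
2. *On any grid, Algorithm 3.2 gives $\operatorname{err}(\alpha,\omega)\le C(1/B+\bar\Delta\sqrt{dB})$.*
3. *If $2^m\ge\min\{M,dB\}$, graded rounding gives $\operatorname{err}(\alpha,\omega)\le C/B$.*

Our main result shows, in particular, that these algorithms attain the optimal rates.

**Theorem 3.4.** *Let $n_x\ge4$ and $M,N\ge2$, and let the infima range over all grids with at most $N$ intervals. Then*

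$$\inf_{\mathcal T}\mathcal E^{\rm supp}(\mathcal T)\asymp\mathcal E^{\rm supp}(\mathcal T_N)\asymp\min\{M^2/N,\ N^{-1/2}\},\tag{3.2}$$

$$\mathcal E(\mathcal T_N)\asymp\min\{M/N,\ N^{-2/3}\},\tag{3.3}$$

$$\inf_{\mathcal T}\mathcal E(\mathcal T)\asymp\log(\min\{M,N\})/N,\tag{3.4}$$

$$\mathcal E^{\rm rand}(\mathcal T_N)\asymp\min\{M,\sqrt{\log N}\}/N.\tag{3.5}$$

*The constants in the lower bounds are absolute. Those in the upper bounds depend only on $L$ and $n_x$.*

**Theorem 3.5.** *Let $n_x\ge4$ and $N\ge2$. With constants that depend only on $L$,*

$$\sup_M\mathcal E(\mathcal T_N)\asymp\min\{n_x^{1/3}N^{-2/3},\ N^{-1/2}\}.$$

Theorem 3.3 and all upper bounds are proved in Section 5. The lower bounds are proved in Section 6.

## 4. A Family of Mixed-Integer Control Systems

In the following systems, a component $z$ of the state can be moved only while the other components are near a station.

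**Definition 4.1 (Station system).** Let $\sigma>0$. Let $\mathcal P\subset\mathbb R^{n_y}$ be a finite set of *stations* that contains $0$ and has mutual distances at least $\sigma$. For each $p\in\mathcal P$, let $U_p$ be a finite set of unit vectors in $\mathbb R^{n_z}$. The state is $x=(z,y,\zeta)\in\mathbb R^{n_z}\times\mathbb R^{n_y}\times\mathbb R$, with $x_0=0$. There are two kinds of modes.

- The *free modes* are unconstrained. Their velocities are $0$ (rest), $(0,0,\pm1)$, and $(0,(p'-p)/|p'-p|,0)$ for distinct stations $p,p'$.
- For $p\in\mathcal P$ and $u\in U_p$, the *station mode* $(p,u)$ has the velocity $(u,0,0)$ and the constraint function $c=(\sigma/4-|y-p|,\ \sigma/4-|\zeta-\sigma|)$.

Assumption 1.1 holds with $L=1$. If $n_y=1$, there are five free modes and the constraints describe boxes. Constant state components can be added to reach any larger dimension.

A *visit* to $p$ starts at some time $t$ in $(y,\zeta)=(p,0)$ and has three stages of length $\sigma$. First, $\zeta$ is raised to $\sigma$. Second, each mode $(p,u)$ receives a constant weight $a_u/\sigma$, where $a_u\ge0$ and $\sum_ua_u\le\sigma$, and the rest mode receives the remaining weight. Third, $\zeta$ is lowered to $0$. The *window* of the visit is $[t+\sigma/2,t+5\sigma/2]$.

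A *tour* is a relaxed control that consists of complete visits, of rests, and of travel between stations at height $\zeta=0$. Every tour satisfies (RC).

Let $\omega$ be a binary control on the grid. For a visit to $p$, let $\varsigma_u$ be the total length of the grid intervals that lie in the window and on which $\omega$ uses $(p,u)$. The *balance* $w\in\mathbb R^{n_z}$ starts at $0$, and each visit changes it to

$$w'=w+\sum_{u\in U_p}(a_u-\varsigma_u)u.\tag{4.1}$$

For a causal rule, $w'$ is determined by the tour up to the end of the visit. We may therefore construct a tour inductively and let its continuation depend on $w'$.

**Lemma 4.2.** *Every balance $w$ that occurs along a tour $\alpha$ satisfies $\operatorname{err}(\alpha,\omega)\ge\min\{\sigma/8,|w|\}$.*

*Proof.* Suppose that $\eta=\operatorname{err}(\alpha,\omega)\le\sigma/8$, and let $\omega$ use $(p,u)$ on $I_n$. On this interval, the components of the relaxed state $x(\alpha)$ satisfy

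$$|y-p|\le\sigma/4+2\eta\le\sigma/2,\qquad|\zeta-\sigma|\le\sigma/4+2\eta\le\sigma/2.$$

By the second inequality, $I_n$ lies in the window of a visit. By the first, this is a visit to $p$. Thus (4.1) accounts for every use of a station mode, and the balance equals $z(\alpha)-z(\omega)$ at the end of each visit. Hence $|w|\le\eta$. □

## 5. Proof of the Upper Bounds

### 5.1. Key Idea

By Lemma 2.3, a rule may fall behind $\alpha$ by a time comparable to the error it aims for. Algorithm 3.1 uses this time to wait until a mode can fill a whole interval. Each mode is then left with a remainder below $\bar\Delta$.

Algorithm 3.2 makes only $d$ rounding errors per block. It selects their signs as in the balancing game of [16], so that they add up in the square.

On the graded grid, a block can represent any duration up to an exponentially small remainder. Time slots with binary weights serve the same purpose in digital pulse modulation.

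### 5.2. Oldest-First Rounding

As long as Algorithm 3.1 finds an eligible mode, we have $\psi_n\ge0$, $\|\psi_n\|_1=\rho$, and $\int_0^{t_n}\alpha-\omega=\psi_n-\psi_0$. Therefore

$$\sup_t\Big\|\int_0^t\alpha-\omega\Big\|_1\le2\rho+2\bar\Delta.\tag{5.1}$$

Every mode with $\gamma_{n,i}>0$ belongs to some $F_k$ with $k\le n$. So $\lambda_{n,i}$ is defined for all eligible modes.

*Proof of Theorem 3.3 (1).* Since $\|\gamma_n\|_1>M\bar\Delta$, an eligible mode exists. The rule is clearly causal. By (5.1) and Lemma 2.3, it suffices to show that $\omega$ has lag $\rho+\bar\Delta$.

Let $i$ be selected on $I_n$, and let $m=\lambda_{n,i}$. We claim that $t_n-t_m\le\rho$. The account of $i$ receives nothing on $I_{m+1},\dots,I_n$, so $i$ is eligible on all of these intervals. For $m<k\le n$, the mode $i'$ selected on $I_k$ therefore has $\lambda_{k,i'}\le m$. That is, it has received nothing on $I_{m+1},\dots,I_k$.

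Apply this to the last $k\le n$ at which $i'$ is selected. Since $\psi_{k,i'}\ge0$, the total time given to $i'$ in $[t_m,t_n)$ is at most $\psi_{m,i'}$. Summing over $i'$ yields $t_n-t_m\le\rho$. As $i\in F_m$, the bound on the lag follows. □

*Proof of Theorem 3.3 (3).* Let $H=2^mq$. Let $S_k$ be the support of $\beta$ on $J_k$, and let $S_0=S_1$. We show by induction that the algorithm is well defined up to the end of $J_k$, and that at this time

$$\psi_i<q\qquad\text{for all }i\notin S_k.\tag{5.2}$$

For $k=0$ this holds at time $0$. Assume it for $k-1$.

During $J_k$, the accounts outside $S_{k-1}\cup S_k$ stay below $q$, so these modes are not eligible. The control $\beta$ uses at most $\min\{M,dB\}\le2^m$ modes in total. Hence these accounts sum to at most $H$. The at most $2d$ modes in $S_{k-1}\cup S_k$ thus hold at least $\rho-H=2dH$, and one of them is eligible on every interval of $J_k$.

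Call the modes in $S_{k-1}\setminus S_k$ old. They receive nothing during $J_k$, and they take priority over $S_k$ whenever they are eligible. Suppose that an old account is still at least $H$ after the $2d+1$ intervals of length $H$. Then all of these intervals went to old modes and consumed the mass $\rho$. This is impossible, because the old accounts held at most $\rho$ in total.

Next, suppose that all old accounts are below $2g$ when the intervals of length $g$ begin. Each of the at most $d$ old modes is selected at most once on these $2d+1$ intervals. Afterwards, all old accounts are below $g$. Descending to $g=q$ proves (5.2).

On $J_k$, only modes from $S_{k-1}\cup S_k$ are used, so $\omega$ has lag $3\tau$ with respect to $\alpha$. By (3.1) and the Lipschitz continuity of the $f_i$,

$$\Big|\int_0^t\sum_i(\alpha_i-\beta_i)f_i\Big|\le C\tau.$$

Since $\bar\Delta\le\rho\le\tau$, the estimate (5.1) for $\beta$ and an integration by parts give the same bound for $\beta-\omega$. Lemma 2.3 yields the error bound. The rule is causal because $\beta|_{[0,t_n]}$ is determined by $\alpha|_{[0,t_n]}$. □

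### 5.3. Balanced Replay

The next lemma allows a general choice of the points $s_l$. We use it again for randomized rules.

**Lemma 5.1.** *In Algorithm 3.2, let $R\ge0$ be any number fixed in advance, and replace step 1 by any choice of a grid point $s_l\ge s_{l-1}$ that depends only on the first $l$ jobs. If $|r_{l-1}|\le R$, then job $l$ is released by the time $s_{l-1}$. If $|r_l|\le R$ for all $l$, then $\omega$ is defined on $[0,1)$ and*

$$\operatorname{err}(\alpha,\omega)\le C(\tau+R+\bar\Delta).$$

*Proof.* The first component of $r_l$ is $s_l-s_0-\sum_{l'\le l}a_{l'}$. Both $\sum_{l'<l}a_{l'}$ and $\sum_{l'\le l}a_{l'}$ lie in $[\tau_l-\tau,\tau_l]$. Thus $|r_{l-1}|\le R$ implies $s_{l-1}\ge\tau_l$. If the bound holds for all $l$, then

$$\tau_l\le s_{l-1}\le s_l\le\tau_l+\theta,\qquad\theta=\tau+2R+\bar\Delta.$$

In particular, $s_P\ge\tau_P=1$. Since also $s_0\le\theta$, the control $\omega$ has lag $\theta+\tau$.

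For $t\in[s_{l-1},s_l]\cap[0,1]$ we obtain

$$
\begin{aligned}
\int_0^t\sum_i\omega_if_i&=\sum_{l'<l}(s_{l'}-s_{l'-1})f_{i_{l'}}(\tau_{l'})+O(\theta)\\
&=\sum_{l'<l}a_{l'}f_{i_{l'}}(\tau_{l'})+O(\theta)\\
&=x(\alpha)(t)-x_0+O(\theta).
\end{aligned}
$$

The first step uses the Lipschitz continuity of the $f_i$, and the second uses $|r_{l-1}|\le R$. The third uses (3.1), $|t-\tau_l|\le\theta$, and the fact that the remaining jobs of the current block have total duration at most $\tau$. For $t\le s_0$, both $\int_0^t\sum_i\omega_if_i$ and $x(\alpha)(t)-x_0$ are $O(\theta)$. Hence $E\le C\theta$, and Lemma 2.3 applies. □

*Proof of Theorem 3.3 (2).* Step 1 ensures $s_l\ge s_{l-1}$, $|s_l-s_{l-1}-a_l|\le\bar\Delta$, and $r_{l-1}\cdot(r_l-r_{l-1})\le0$. Thus $|r_l|^2\le2l\bar\Delta^2\le R^2$. Lemma 5.1 gives causality and the error bound. □

### 5.4. Establishing the Upper Bounds in Theorems 3.4 and 3.5

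*The bound (3.2).* SUR-SOS-VC is causal and support-preserving. By (P) with $C_M=\lfloor M/2\rfloor$ and Lemma 2.3, its error on $\mathcal T_N$ is at most $CM^2/N$.

For the second term, put $D_{n,i}=\sum_k\alpha_{n,k}f_k(t_n)-f_i(t_n)$ and $r_0=0$. Since $\sum_i\alpha_{n,i}D_{n,i}=0$, some $i\in F_n$ has $r_{n-1}\cdot D_{n,i}\le0$. Select it and set $r_n=r_{n-1}+D_{n,i}/N$. Then $|r_n|^2\le4L^2/N$ and $E\le\max_n|r_n|+C/N$. The error is at most $CN^{-1/2}$.

*The bound (3.3) and Theorem 3.5.* Theorem 3.3 (1) gives $CM/N$. If $d\le N^2$, Theorem 3.3 (2) with $B=\lceil(N^2/d)^{1/3}\rceil$ gives $Cd^{1/3}N^{-2/3}$. For $d>N^2$ this estimate follows from the trivial bound. The bound $CN^{-1/2}$ was just shown.

*The bound (3.4).* Take $m=\lceil\log_2\min\{M,N\}\rceil$ and $B=\lfloor N/((2d+1)(m+1))\rfloor$. Then $dB\le N$, and the graded grid has at most $N$ intervals. Theorem 3.3 (3), or the trivial bound if $B=0$, gives the error $Cd(m+1)/N$.

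*The bound (3.5).* The bound $CM/N$ is already known. For the other term we use the following theorem of Kulkarni, Reis and Rothvoss [11].

> For every dimension and sequence length, there is a randomized algorithm that assigns a sign $\epsilon_l$ to each vector $X_l$ on arrival and has the following property. For every fixed sequence with $|X_l|\le1$, every $l$, and every unit vector $\xi$, it holds that $\mathbb E\exp\big((\xi\cdot\sum_{l'\le l}\epsilon_{l'}X_{l'})^2/100\big)\le2$.

We combine it with digit-by-digit rounding [12]. Let $B=N$, so that $Na_l\in(0,1]$, and let $m=\lceil\log_2(dN)\rceil$. Run $m$ independent copies of the algorithm, each for the sequence length $dN$.

For job $l$, round $Na_l$ down to a multiple of $2^{-m}$. Then do the following for $\mu=m,\dots,1$. If the current number is an odd multiple of $2^{-\mu}$, pass $Y_l/\sqrt2$ to copy $\mu$, and add $2^{-\mu}$ times the returned sign to the number. Otherwise, pass the zero vector. The result is some $k_l\in\{0,1\}$, and we set $s_l=s_{l-1}+k_l/N$.

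Conditional on the copies with larger index, the input of copy $\mu$ is a fixed sequence. Apply Markov's inequality and a union bound over the copies, the partial sums and the coordinates. With probability at least $1-1/N$, all signed partial sums then have norm at most $C\sqrt{d\log(dN)}$. The initial truncations contribute at most $\sqrt2/N$ to $r_l$. Summing over $\mu$ with the weights $2^{-\mu}$, we obtain on this event

$$|r_l|\le R:=C\sqrt{d\log(dN)}/N\qquad\text{for all }l.$$

Use this $R$ in Lemma 5.1. At the first $l$ with $|r_l|>R$, if there is one, switch at time $s_{l-1}$ to a support-preserving rule. The resulting rule is causal, and the trivial bound holds in the exceptional case. The expected error is at most $C(R+1/N)$. □

## 6. Construction of Worst-Case Controls

### 6.1. Preparations and Support-Preserving Rules

Consider two unconstrained modes with velocities $\pm e_1$ and the control $\alpha\equiv(1/2,1/2)$. Some grid interval has length at least $1/N$. Hence every binary control on the grid satisfies

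$$\operatorname{err}(\alpha,\omega)\ge1/(2N).\tag{6.1}$$

This proves each lower bound in the range where the claimed rate is at most an absolute constant times $1/N$. Below, we may therefore assume that $M$ and $N$ exceed a suitable absolute constant.

*Proof of the lower bound in (3.2).* We discretize the strategy of [16], which offers a vector orthogonal to the current error. Let $K=\lfloor M/8\rfloor$. Take unconstrained modes with the planar velocities

$$\tfrac12(1,a/K)\quad(a=-K,\dots,K),\qquad\tfrac12(0,-b/K^2)\quad(b=0,\dots,K-1),$$

and the same vectors with their coordinates exchanged. These are at most $8K$ modes. Their differences include $\frac12(1,s)$ and $\frac12(s,1)$ for all multiples $s$ of $K^{-2}$ in $[-1,1]$. So for every $w\in\mathbb R^2$, two modes have a difference $D$ with $|D|\ge1/2$ and $|w\cdot D|\le|w|/(4K^2)$.

Let $w_n$ be the state deviation at $t_n$. On $I_n$, give the weight $1/2$ to each of the two modes that belong to $w_{n-1}$. A support-preserving rule must select one of them. Thus $w_n=w_{n-1}\pm h_nD/2$ and

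$$|w_n|^2\ge|w_{n-1}|^2-\frac{h_n|w_{n-1}|}{4K^2}+\frac{h_n^2}{16}.$$

Sum over $n$ and use $\sum_nh_n^2\ge1/N$. The error $\eta$ satisfies $\eta^2+\eta/(4K^2)\ge1/(16N)$. Hence $\eta\ge\min\{(32N)^{-1/2},K^2/(8N)\}$ on every grid with at most $N$ intervals. □

### 6.2. A Technical Proposition

Let $K\ge4$ and $\vartheta=2\pi/K$. With indices modulo $K$, define

$$\nu_k=(\cos k\vartheta,\sin k\vartheta),\qquad u_k=(-\sin k\vartheta,\cos k\vartheta).$$

We use the station system with $n_z=2$, $n_y=1$, $U_{p_k}=\{u_k\}$, and

$$p_k=2k\sigma\quad(0\le k<K/2),\qquad p_k=(2(K-k)-1)\sigma\quad(K/2\le k<K).$$

The stations are distinct multiples of $\sigma$, and $|p_{k+1}-p_k|\le2\sigma$ holds cyclically. The system has dimension four and $K+5$ modes.

The intervals $[5\sigma(l-1),5\sigma l]$, $l\in\mathbb N$, that lie in $[0,1]$ are called *rounds*. In each round, the tour either rests or *plays*. To play from $p_k$, it visits $p_k$ with some mass $a\in[0,\sigma]$, then picks a sign, travels to $p_{k\pm1}$, and rests until the round ends. For $g>0$, the play is a *$g$-success* if the new balance satisfies $\pm w'\cdot u_k\ge g$ with the picked sign.

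**Lemma 6.1.** *If $K^2$ consecutive plays are $g$-successes, then $\operatorname{err}(\alpha,\omega)\ge\min\{\sigma/8,gK/10\}$.*

*Proof.* We follow the number $\varrho=w\cdot\nu_k$, where $p_k$ is the current station. A visit does not change it, because $u_k\perp\nu_k$. Since $\nu_{k\pm1}=\nu_k\cos\vartheta\pm u_k\sin\vartheta$, a $g$-success gives

$$\varrho'\ge\varrho\cos\vartheta+g\sin\vartheta.$$

For $K\ge4$ we have $0\le\cos\vartheta\le\exp(-\vartheta^2/2)$ and $\cot(\vartheta/2)\ge K/4$. After $K^2$ successes, therefore,

$$\varrho_{\rm end}\ge-|\varrho_{\rm start}|+g\cot(\vartheta/2)\big(1-\exp(-2\pi^2)\big)\ge-|\varrho_{\rm start}|+gK/5.$$

So the initial or the final balance has norm at least $gK/10$, and Lemma 4.2 applies. □

For a round, let $\Sigma$ be the set of all subset sums of the lengths of the grid intervals that lie in it. We call the round *$g$-coarse* if every closed interval of length $\sigma$ contains a point at distance at least $g$ from $\Sigma$.

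**Proposition 6.2.** *If at least $K^2$ rounds are $g$-coarse, then for every causal rule there is a tour with $\operatorname{err}(\alpha,\omega)\ge\min\{\sigma/8,gK/10\}$.*

*Proof.* Play in the $g$-coarse rounds and rest in the others. Given the current balance $w$ and station $p_k$, choose $a\in[0,\sigma]$ with $\operatorname{dist}(w\cdot u_k+a,\Sigma)\ge g$. The response $\varsigma$ of the rule belongs to $\Sigma$, so (4.1) gives $|w'\cdot u_k|\ge g$. Since $w'$ is determined when the visit ends, the tour can then pick the sign of $w'\cdot u_k$. Every play is a $g$-success, and Lemma 6.1 applies. □

### 6.3. Deterministic Rules

*Proof of the lower bound in (3.3).* Let $K=\min\{M-5,\lfloor(N/5)^{1/3}\rfloor\}\ge4$ and $\sigma=1/(5K^2)$. There are $K^2$ rounds, and $\sigma\ge K/N$. All subset sums are multiples of $1/N$, so every round is $1/(2N)$-coarse. Proposition 6.2 gives the lower bound $K/(20N)$. □

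For fixed $M$ and all $N\ge5M^3$, this proof uses one and the same system.

*Proof of the lower bound in (3.4).* Let

$$K=\lfloor\min\{M,N\}^{1/3}\rfloor\ge4,\qquad m=\lfloor\log_2K\rfloor,\qquad\sigma=\frac{m}{20N}.$$

Then $K+5\le M$. Consider any grid with at most $N$ intervals. There are $\lfloor4N/m\rfloor$ rounds, and at most $N/m$ of them contain more than $m$ grid intervals. Since $N/m\ge K^2$, at least $K^2$ rounds have $|\Sigma|\le2^m\le K$.

A closed interval of length $\sigma$ cannot be covered by $K$ open intervals of length $\sigma/K$. These rounds are therefore $\sigma/(2K)$-coarse. Proposition 6.2 gives the lower bound $\sigma/20=m/(400N)$. □

This system does not depend on the grid. So the bound also holds for grids that are tailored to the system.

### 6.4. Randomized Rules

*Proof of the lower bound in (3.5).* As in [1, 11], we replace the adaptive choices by repeated guesses. Let $K\ge4$ be the largest integer with $K+5\le M$ and $5K^34^{K^2}\le N$. Then $K\asymp\min\{M,\sqrt{\log N}\}$. With $\sigma=K/N$, there are at least $K^24^{K^2}$ rounds.

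Play in every round, and choose $a\in\{0,1/(2N)\}$ and the sign independently and uniformly. Fix a deterministic causal rule. For at least one of the two values of $a$, the number $w\cdot u_k+a$ has distance at least $g=1/(4N)$ from $N^{-1}\mathbb Z$. The sign is independent of $w'$. Conditional on the past, each play is thus a $g$-success with probability at least $1/4$.

Form $4^{K^2}$ disjoint groups of $K^2$ consecutive rounds. With probability at least $1-\exp(-1)\ge1/2$, some group consists of successes only. By Lemma 6.1, the expected error is at least $K/(80N)$.

The distribution of the tour has finite support and does not depend on the rule. Averaging over a random rule, we find one fixed tour on which its expected error is at least $K/(80N)$. □

This completes the proof of Theorem 3.4.

### 6.5. Dependence on the Dimension

*Proof of the lower bound in Theorem 3.5.* By (3.3) and (6.1), we may assume $n_x\ge5$ and $N\ge9$. Let

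$$m=\min\Big\{\Big\lfloor\frac{n_x-3}{2}\Big\rfloor,\lfloor\sqrt N\rfloor\Big\},\qquad\sigma=\frac12\Big(\frac m{N^2}\Big)^{1/3},\qquad\kappa=\frac{\sqrt m}{8N}.$$

Then $m/(2N)\le\sigma\le1/6$.

Let $\mathcal N\ni0$ be a maximal subset of the closed unit ball of $\mathbb R^{m+1}$ with mutual distances at least $\kappa$. For each $\xi\in\mathcal N$, place a station at $\sigma\xi/\kappa$, and equip it with $m$ orthonormal vectors that are orthogonal to $\xi$. This station system has $n_z=n_y=m+1$, so its dimension is at most $n_x$.

We construct a tour that maintains $|w-\xi|\le\kappa$, where $\xi$ labels the current station. This holds initially. Visit the current station with all masses $a_u=1/(2N)$. The increment $D=w'-w$ is orthogonal to $\xi$, and its $m$ coordinates are odd multiples of $1/(2N)$. Hence $|D|\ge4\kappa$ and

$$|w'|^2\ge|w|^2-2\kappa|D|+|D|^2\ge|w|^2+\tfrac12|D|^2.$$

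If $|w'|>1$, rest until the end. Otherwise, travel to a station whose label satisfies $|w'-\xi'|\le\kappa$. The visit and the travel together take at most the time

$$3\sigma+\frac\sigma\kappa(|D|+2\kappa)\le\frac{\sigma|D|^2}{\kappa^2}.$$

Repeat this as long as another visit fits into $[0,1]$, and cut off the last travel if necessary.

If the balance never leaves the unit ball, the uncut durations sum to at least $1-3\sigma\ge1/2$. The final balance then satisfies

$$|w|^2\ge\frac12\sum|D|^2\ge\frac{\kappa^2}{4\sigma}=\frac{\sigma^2}{32}.$$

In both cases, Lemma 4.2 gives $\operatorname{err}(\alpha,\omega)\ge\sigma/8=(m/N^2)^{1/3}/16$. This is the claim. □

## 7. Concluding Remarks

We have determined the worst-case accuracy of causal rounding under mixed constraints. The bounds of Theorem 3.3 also yield exact feasibility after tightening the relaxation. Let $\eta$ be one of these bounds, and suppose that $c(x(\alpha),v_i)\ge\eta$ wherever $\alpha_i>0$. Applying the theorem to $c-\eta$ shows that the rounded control is feasible for (MIOCP) itself.

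We have found two ways to improve on the order $2/3$, and each has a price. The graded grid contains intervals that are about $\min\{M,N\}$ times shorter than its longest ones. Randomization helps only if $\alpha$ does not react to the output. The strategy in Proposition 6.2 uses past outputs only, so a reacting $\alpha$ can apply it to every realization of a random rule.

The lower bounds concern the tracking of an arbitrary feasible relaxed control. They do not restrict methods that know the whole relaxed solution in advance. Our proofs of the lower bounds in (3.3)–(3.5) need four state components, two of which enter the constraints. We have not determined these rates in lower dimensions, or for constraints on a single scalar state such as the gear constraints in [14].
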